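# Differentially private importance weighting with fewer records than categories

Claude

*Autonomous unpublished manuscript*

**Abstract** Ji and Elkan (2013) protect a confidential dataset by publishing weights on a public one, with the weights given by a logistic model. This paper asks whether such a release needs as many confidential records as the model has coefficients. It does not, if the weights may be negative. Suppose that the model involves $k$ categorical attributes with $d$ values each, and that the public distribution is arbitrary and unknown. We prove that the number of private records necessary and sufficient to answer each bounded query to a fixed small error, from one query-independent release, is of order
$$\sqrt d/\epsilon+(d^k/\epsilon^2)^{1/(k+1)}.$$
The upper bound is attained by signed weights with pure differential privacy. The lower bound holds for releases of every form, even with approximate differential privacy. Purely private nonnegative weights need order $d/\epsilon$ records or more.

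**Keywords** Differential privacy · Importance weighting · Negative weights · Sample complexity

## 1 Introduction

Consider an insurer whose confidential records give each customer's postal code, employer, and diagnosis, along with other facts. A public dataset with the same fields exists, but it comes from a different population. Following Elkan (2010) and Ji and Elkan (2013), the insurer can publish one weight per public record, so that weighted averages estimate averages over its own population. The logistic model behind the weights has a coefficient for every postal code, every employer, and every diagnosis. The insurer may have fewer customers than that, and then most of these values never occur in its data. Can it still publish useful weights?

Estimating the coefficients is hopeless in this situation, even without privacy. However, an analyst uses only weighted sums, and the errors of individual weights can cancel in a sum. We determine how far this cancellation can be pushed. For a constant privacy budget and attributes with $d$ values, two attributes require order $d^{2/3}$ private records, three require $d^{3/4}$, and $k$ require $d^{k/(k+1)}$. The upper and lower bounds match without logarithmic factors, for all attribute sizes and all budgets $\epsilon\le1$. Since the lower bound applies to every kind of release, signed weights are an optimal format for this task.

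## 2 Framework and related research

Records lie in a countable set $X$. A record $x$ has $k$ categorical attributes $x_t\in[d_t]=\{1,\dots,d_t\}$, with $d_t\ge2$, and it may have other fields too. For $S\subseteq[k]$ write $x_S=(x_t)_{t\in S}$. The private dataset $D$ consists of $N_D$ draws from $P$, and the public dataset $E$ consists of $N_E$ draws from $Q$, all independent. Both distributions are unknown. The model is
$$P(x)=w(x)Q(x),\qquad w(x)=\exp\Big(\sum_{t=1}^k\beta_t(x_t)\Big),\qquad |\beta_t(v)|\le B. \tag{1}$$
This is the well-specified case of Ji and Elkan's model, with bounded coefficients and with attributes coded by indicator variables as in their experiments. The intercept is absorbed into $\beta_1$. Nothing is assumed about $Q$, so an interaction term can be treated as one more attribute. Throughout, $0<\epsilon\le1$, $B>0$, and $C$ denotes constants that depend only on $k$ and $B$.

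Two private datasets are neighbors if one is obtained from the other by replacing a record. A mechanism $\mathscr K$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(\mathscr K(D,E)\in A)\le e^\epsilon\Pr(\mathscr K(D',E)\in A)+\delta$$
for all $E$, all neighbors $D,D'$, and all events $A$. The case $\delta=0$ is pure or $\epsilon$-differential privacy (Dwork et al. 2006).

A query is any function $b:X\to[-1,1]$. The mechanism never sees the query. The answer is computed later, by some rule, from $b$, $E$, and the release. The mechanism with its rule is *$\alpha$-accurate* if
$$\mathbb E\,\big|\text{answer to }b-\mathbb E_P[b]\big|\le\alpha$$
for every pair $P,Q$ satisfying (1) and every fixed $b$. The expectation is over both datasets and all coins. Like Ji and Elkan's variance bound, this criterion concerns each query separately. A *weighting mechanism* releases a real number $u_j$ for each public record $y_j$, and its answer is $\sum_ju_jb(y_j)$.

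Ji and Elkan bound the variance of their answers as $N_D\to\infty$ with the dimension fixed. Ghalebikesabi et al. (2022) correct the bias caused by noisy coefficients, and also consider adding noise directly to the weights. Other methods use a public or random support to answer a class of queries that is specified in advance (Bassily et al. 2020; Liu et al. 2021; Boedihardjo et al. 2021). Their guarantees depend on that class. A Laplace histogram of the full table answers any function of the attributes, but its noise is small only when $N_D$ is of order $d^{k/2}/\epsilon$. For $k\ge2$, we know of no earlier method that is accurate under (1) with $o(d/\epsilon)$ private records.

Nonnegativity is known to have a price. Abowd et al. (2021) show that it increases per-query error for histograms. Raskhodnikova et al. (2021) show that privately generating one sample from an arbitrary distribution on $d$ points takes order $d/\epsilon$ records. Our Theorem 4(a) is a simple version of that phenomenon. Private sampling can be cheaper than learning for Gaussians and for product distributions with bounded biases (Raskhodnikova et al. 2021; Ghazi et al. 2023), but those results rely on the form of the whole distribution. Outside privacy, Kong and Valiant (2018) estimate functionals of a model from too few samples to fit it.

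## 3 Signed weighting mechanism

The two sample sizes that matter are
$$n_*=\max_{\emptyset\ne U\subseteq[k]}\Big(\epsilon^{-2}\prod_{t\in U}d_t\Big)^{1/(|U|+1)},\qquad m_*=(\epsilon n_*)^2. \tag{2}$$
Note that $n_*\ge1$ and that $m_*\ge d_t$ for every $t$. When all $d_t=d$, the expression being maximized is monotone in $|U|$, so
$$n_*=\max\big\{\sqrt d/\epsilon,\ (d^k/\epsilon^2)^{1/(k+1)}\big\}.$$

A heuristic explains the exponent. Let $Q$ be uniform on $[d]^k$, with $n\ll d$ private records and $m$ public ones. Keep a public record only if each of its $k$ values occurs somewhere in the private data. Its chance of surviving is nearly proportional to $w(x)$, so survival performs the reweighting without any coefficient being estimated. About $m(n/d)^k$ records survive. If this number is at least $n$, a typical private record influences about $1/n$ of the total weight. Noise of size $1/(\epsilon n)$ on each weight then hides it, and adds about $\sqrt m/(\epsilon n)$ to an answer. Both requirements can be met when $n(d/n)^k\lesssim m\lesssim(\epsilon n)^2$, that is, when $n^{k+1}\gtrsim d^k/\epsilon^2$. A similar survival count appears in Katz and Trevisan (2000).

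This heuristic leaves two difficulties. The first is dependence among attributes. The private frequency of a value reflects the coefficients of all the values that tend to accompany it. Raking, which fits weights of product form to given marginals (Deming and Stephan 1940), corrects for this only if the survivors are representative. We ensure that they are by grouping the attributes, separately for each record, and treating each group as a single attribute. The grouping maximizes a product. Comparing it with coarser groupings controls the private sampling error, and comparing it with finer groupings controls the public sampling error.

The second difficulty is that privacy must hold for all datasets, and raked weights need not be stable. The *optimal value* of the raking problem is easier to stabilize. We cap the mass attached to each private record, as in Lipschitz extensions for node privacy (Kasiviswanathan et al. 2013; Chen and Zhou 2013). The raked weights are the gradient of the optimal value with respect to a perturbation of the public masses. We draw this perturbation with the exponential mechanism (McSherry and Talwar 2007), and read off a noisy gradient by integration by parts, in the manner of Stein (1981). The base density $\cos^2$ is the one familiar from the van Trees inequality (Gill and Levit 1995).

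---

**Algorithm 1** Signed weighting mechanism

**Require:** $D$, split into $k$ batches of $n$ records. $E$, split into a pilot sample of $m$ records and further records $y_1,\dots,y_m$. Budget $\epsilon$ and parameter $\tau\in(0,1/3]$. Put $L=3\log(1/\tau)$ and $\eta=\epsilon ne^{-2kL}/16$.

**Ensure:** A weight $u_j$ for each $y_j$. Pilot records get weight zero.

1. For nonempty $S\subseteq[k]$, let $q_S(x)$ be the fraction of pilot records that agree with $x$ on $S$, plus $1/d_t$ if $S=\{t\}$, or plus $1/m$ if $|S|\ge2$. Let $\Gamma(x)$ be the partition $\Gamma$ of $[k]$ that maximizes $\prod_{S\in\Gamma}\big(n_*q_S(x)\big)$, with ties broken by a fixed order.

2. A *cell* is a triple $c=(\Gamma,S,v)$ with $S\in\Gamma$. Write $x\in c$ if $\Gamma(x)=\Gamma$ and $x_S=v$, and keep only cells that contain some $x\in X$. Let $q_c=q_S(x)$ for $x\in c$. Let $\hat p_c$ be the fraction of batch number $\min S$ that lies in $c$. Put
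$$K_j=\frac1m\prod_{c\ni y_j}\frac{\hat p_c}{q_c}.$$

3. Let $Z$ be the set of $z\in\mathbb R^m$ with $0\le z_j\le K_j$ for all $j$ and $\sum_{j:y_j\in c}z_j\le e^{kL}\hat p_c$ for all $c$. For $\theta\in\mathbb R^m$ define
$$G(\theta)=\min_{f:\,|f_c|\le L}\ \max_{z\in Z}\ \Big\{\sum_jz_j\exp\Big(\theta_j+\sum_{c\ni y_j}f_c\Big)-\sum_c\hat p_cf_c\Big\}.$$

4. Draw $\xi\in(-\pi/2,\pi/2)^m$ with density proportional to $e^{-\eta G(-\tau\xi)}\prod_j\cos^2\xi_j$.

5. Output $u_j=2\tan(\xi_j)/(\eta\tau)$.

---

**Theorem 1** *Algorithm 1 satisfies $\epsilon$-differential privacy, whether or not (1) holds.*

The proof is in Appendix A.

## 4 Analysis

**Theorem 2** *Let $n=\lceil n_*\tau^{-(18k+4)}\rceil$ and $m=\lceil m_*\tau^{-(18k+4)}\rceil$. Then Algorithm 1 is $C\tau$-accurate. Hence, for every $\alpha\in(0,1)$, there is an $\epsilon$-differentially private and $\alpha$-accurate weighting mechanism whenever*
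$$N_D\ge C\alpha^{-(18k+4)}\,n_*\qquad\text{and}\qquad N_E\ge C\alpha^{-(18k+4)}\,m_*.$$

*Proof* See Appendix B. □

The theorem places no condition on the dependence among attributes or on the rarity of values. The coefficients need not be identifiable. The query may involve all the attributes jointly, and also fields that do not appear in (1).

When all $d_t=d$, the budget determines which term of $n_*$ matters. For $\epsilon\ge d^{-1/2}$ the requirement is $(d^k/\epsilon^2)^{1/(k+1)}$. In this range, halving the budget multiplies the requirement by only $2^{2/(k+1)}$. For smaller budgets the requirement is $\sqrt d/\epsilon$, the same order as for a single attribute.

The public dataset is also modest. We have $m_*\le d^{2k/(k+1)}<d^2$, although the table has $d^k$ entries, so $Q$ is never learned. Every published weight carries noise, so surplus public records are given weight zero.

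## 5 Lower bounds

In this section $X=\prod_t[d_t]$, and $c_0>0$ is a sufficiently small constant that depends only on $k$ and $B$. The proofs are in Appendix C.

**Theorem 3** *Suppose that an $(\epsilon,\delta)$-differentially private mechanism with $\delta\le c_0/N_D$ is $c_0$-accurate, with any form of release and any answering rule. Then $N_D\ge c_0n_*$. This holds for every $N_E$, and even if $Q$ is known.*

Thus, for fixed $k$, $B$, and $\alpha\le c_0$, the optimal number of private records is $\Theta(n_*)$.

In the main case of the proof, the population is divided into regions that each receive about one private record. The answer to the query depends on a hidden parity in each region, a device reminiscent of hidden hypermatching (Verbin and Yu 2011). A mechanism that does not know the query can convey very little about these parities.

The next theorem concerns the signs of the weights and the size of the public dataset.

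**Theorem 4** *Suppose that an $\epsilon$-differentially private weighting mechanism is $c_0$-accurate.*

*(a) If its weights are always nonnegative, then $N_D\ge c_0\max_td_t/\epsilon$.*

*(b) For every nonempty $U\subseteq[k]$ such that $d_t\ge N_D$ for all $t\in U$,*
$$N_E\ge c_0\,\epsilon^{-2}\prod_{t\in U}(d_t/N_D)^2.$$

By (a), no purely private way of choosing $\beta$ lets weights proportional to $e^{\beta^Tx}$ match Theorem 2. For (b), take all $d_t=d$, $\epsilon\ge d^{-1/2}$, and $N_D=An_*\le d$. The bound becomes $N_E\ge c_0A^{-2k}m_*$. So in this regime Algorithm 1 also uses the smallest order of public data that is compatible with the optimal amount of private data.

## 6 Discussion

Published weights can be useful long before they approximate the density ratio. With a constant budget and large $d$, Algorithm 1 answers each query accurately although almost all attribute values are absent from $D$.

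The saving depends on the number of attributes being bounded. Take $B=1/k$ and $\epsilon=1$ in Theorem 3, and choose $k$ large. It follows that for every $a<1$ there is an accuracy at which the general logistic model, with $d'$ binary features and $|\log w|\le1$, needs more than $(d')^a$ private records for all large $d'$.

The results have limits. The dependence on $\alpha$ in Theorem 2 is a polynomial of high degree, and we have not determined the optimal dependence. We report no experiments and make no claim of practicality. Accuracy requires (1), and it requires that the query be chosen independently of the datasets and the release. Negative weights can also make a weighted convex loss nonconvex. Finally, $G$ is the value of a convex program and the density in Step 4 is log-concave. Private sampling from such densities is studied by Bassily et al. (2014), but we have not analyzed running time.

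## Appendix A: Proof of differential privacy

**Lemma 1** *If $\|\theta\|_\infty\le1$, replacing one private record changes $G(\theta)$ by at most $8e^{2kL}/n$.*

*Proof* The cells depend only on the pilot sample. The groups of a partition have distinct minima, so each private record contributes to at most one count $n\hat p_c$. A replacement therefore lowers at most one count and raises at most one.

Suppose that the count of $c$ falls from $N$ to $N-1$. The set $Z$ shrinks. Given $z$ in the old set, multiply $z_j$ by $(N-1)/N$ for all $y_j\in c$. The result lies in the new set, because these $K_j$ and the cap of $c$ are multiplied by the same factor. The mass removed is at most $e^{kL}/n$. Each exponential in Step 3 is at most $e^{kL+1}$, and the linear term changes by at most $L/n$. So for every $f$ the inner maximum changes by at most $(e^{2kL+1}+L)/n\le4e^{2kL}/n$. Raising a count is the reverse operation. □

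*Proof of Theorem 1* In Step 4 we have $\|\tau\xi\|_\infty\le1$. By Lemma 1 and the choice of $\eta$, the unnormalized density and its integral each change by a factor of at most $e^{\epsilon/2}$ between neighbors. The weights are a fixed function of $\xi$. □

## Appendix B: Error of estimates

Here $n\ge n_*$ and $m\ge2m_*$, as is the case in Theorem 2. Put
$$\kappa=\sqrt{n_*/n+m_*/m},\qquad W=e^{kB},\qquad Q_S(x)=Q\{x':x'_S=x_S\}.$$
Sums over $x$ range over the support of $Q$.

**Lemma 2** *Let $T\subseteq\Gamma(x)$ be a nonempty family of groups, with union $U$. Then*
$$\prod_{S\in T}\frac1{q_S(x)}\le n_*^{|T|-1}\min\Big\{\frac1{q_U(x)},\,m_*\Big\}.$$
*Also $\sum_cq_c\le C$.*

*Proof* Merging the groups of $T$ cannot increase the product in Step 1, so $\prod_{S\in T}(n_*q_S(x))\ge n_*q_U(x)$. Splitting them into singletons cannot increase it either, so by (2)
$$\prod_{S\in T}\big(n_*q_S(x)\big)\ge\prod_{t\in U}\frac{n_*}{d_t}\ge\frac1{\epsilon^2n_*}=\frac{n_*}{m_*}.$$
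This proves the first claim. The case $|T|=1$ gives $q_c\ge1/m_*\ge2/m$. Hence, when $|S|\ge2$, $q_c$ is at most twice the corresponding pilot fraction. When $S=\{t\}$, the added terms $1/d_t$ sum to at most 1. In both cases the $q_c$ with a given pair $(\Gamma,S)$ sum to at most 2. □

**Lemma 3** *Let $\rho(x)=\max\{1,\max_SQ_S(x)/q_S(x)\}$. For every fixed $x$ and integer $r\ge1$, $\mathbb E\rho(x)^r\le2^kr!$.*

*Proof* Since $m\ge d_t$, we have $q_S(x)\ge(J+1)/m$, where $J$ is binomial with parameters $m$ and $p=Q_S(x)$. Shifting the index in the binomial sum gives $\mathbb E[1/((J+1)\cdots(J+r))]\le(mp)^{-r}$. Also $(J+1)\cdots(J+r)\le r!(J+1)^r$. Thus $\mathbb E(Q_S(x)/q_S(x))^r\le r!$. Now sum over $S$. □

We next define reference weights $u^*$, which are used only in the analysis. For $c=(\Gamma,S,v)$ let $p_c=P(c)$ and $a_c=\exp(\sum_{t\in S}\beta_t(v_t))$, so that $w(x)=\prod_{c\ni x}a_c$. Cells with $p_c=0$ almost surely contain no data, and we ignore them. Let $f_c^*$ be $\log(a_cq_c/p_c)$ clipped to $[-L,L]$, and put
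$$r_c=e^{f_c^*}\frac{p_c}{q_c},\qquad Y_c=e^{f_c^*}\frac{\hat p_c}{q_c},\qquad\tilde w(x)=\prod_{c\ni x}r_c,\qquad u_j^*=\frac1m\prod_{c\ni y_j}Y_c.$$
For $x\in c$,
$$p_c/q_c\le W\rho(x)\qquad\text{and}\qquad r_c\le W\rho(x). \tag{3}$$
The first bound holds because $p_c\le WQ_S(x)$. For the second, either $r_c\le a_c\le W$, or else $f_c^*=-L$ and the first bound applies.

**Lemma 4** *We have*
$$\mathbb E\sum_xQ(x)(\tilde w(x)-w(x))_+\le Ce^{-(2k+1)L},\qquad\mathbb E\sum_xQ(x)(w(x)-\tilde w(x))_+\le Ce^{-L}.$$

*Proof* If $\tilde w(x)>w(x)$, then some $c\ni x$ has $a_cq_c/p_c<e^{-L}$. By (3), $\rho(x)\ge e^L/W^2$, and so
$$\tilde w(x)\le(W\rho(x))^k\big(W^2\rho(x)e^{-L}\big)^{2k+1}.$$
Lemma 3 gives the first bound. If $\tilde w(x)<w(x)$, then $x$ lies in a cell with $p_c<We^{-L}q_c$. By Lemma 2, such cells have total $P$-mass at most $Ce^{-L}$. □

For a query $b$ define
$$M_c(b)=\sum_{j:y_j\in c}u_j^*b(y_j),\qquad\bar M_c(b)=\frac{\hat p_c}{p_c}\sum_{x\in c}Q(x)\tilde w(x)b(x).$$

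**Lemma 5** *For every fixed $b$, $\mathbb E\sum_c|M_c(b)-\bar M_c(b)|\le Ce^{kL}\kappa$. Also $\mathbb E\|u^*\|_1\le C$ and $\mathbb E\|u^*\|_2\le Ce^{kL}\kappa$.*

*Proof* Condition on the pilot sample. It suffices to treat the cells with one given pair $(\Gamma,S)$. For $x$ in such a cell $c$, let $V(x)=\prod_{c'\ni x,\,c'\ne c}Y_{c'}$, and put
$$H_c=\frac1m\sum_{j:y_j\in c}b(y_j)V(y_j).$$
Different groups of $\Gamma$ use different batches. Hence the factors of $V(x)$ are independent, and $H_c$ is independent of $Y_c$. We have $M_c(b)=Y_cH_c$ and $\bar M_c(b)=Y_c\,\mathbb EH_c$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb E\sum_c|M_c(b)-\bar M_c(b)|\le\sum_cr_c\sqrt{\operatorname{Var}H_c}\le C\Big(\sum_c\frac{r_c^2}{q_c}\operatorname{Var}H_c\Big)^{1/2}. \tag{4}$$
The law of total variance, conditioning on $D$, gives
$$\operatorname{Var}H_c\le\frac1m\sum_{x\in c}Q(x)\,\mathbb EV(x)^2+\sum_{x,x'\in c}Q(x)Q(x')\,|\operatorname{Cov}(V(x),V(x'))|.$$
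Two cells $c',c''$ with the same partition and group are equal or disjoint, so
$$\mathbb E[Y_{c'}Y_{c''}]=\Big(1-\frac1n\Big)r_{c'}r_{c''}+\mathbf 1\{c'=c''\}\frac{r_{c'}e^{f_{c'}^*}}{nq_{c'}}. \tag{5}$$
For $T\subseteq\Gamma\setminus\{S\}$, let $U(T)$ be the union of $S$ and the groups in $T$, and put
$$h_T(x)=\frac1{q_S(x)}\prod_{S'\in T}\frac1{nq_{S'}(x)}.$$
Multiply (5) over the groups other than $S$ and expand, letting $T$ record where the second term is chosen. Using (3) and $1-(1-1/n)^k\le k/n$, we get for $x,x'\in c$
$$\frac{\mathbb EV(x)^2}{q_c}\le Ce^{kL}\rho(x)^{2k}\sum_Th_T(x),$$
$$\frac{|\operatorname{Cov}(V(x),V(x'))|}{q_c}\le Ce^{kL}\rho(x)^k\rho(x')^k\Big[\frac{h_\emptyset(x)}n+\sum_{T\ne\emptyset}h_T(x)\mathbf 1\{x_{U(T)}=x'_{U(T)}\}\Big].$$
Lemma 2, applied to $T\cup\{S\}$, gives
$$h_T(x)\le(n_*/n)^{|T|}\min\{\rho(x)/Q_{U(T)}(x),\,m_*\}.$$
So $h_T(x)\le m_*$. Moreover, each term in the square brackets is at most $(n_*/n)\rho(x)\mathbf 1\{x_U=x'_U\}/Q_U(x)$ with $U=U(T)$. Therefore
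$$\sum_c\frac{r_c^2}{q_c}\operatorname{Var}H_c\le Ce^{kL}\Big[\frac{m_*}m\sum_xQ(x)\rho(x)^{2k+2}+\frac{n_*}n\sum_{U\ne\emptyset}\sum_{x,x'}\mu_U(x,x')\rho(x)^{k+3}\rho(x')^k\Big],$$
where $\mu_U(x,x')=Q(x)Q(x')\mathbf 1\{x_U=x'_U\}/Q_U(x)$. Each $\mu_U$ is a probability distribution that does not depend on the pilot sample. By Lemma 3 and Cauchy–Schwarz, the right side has expectation at most $Ce^{kL}\kappa^2$ over the pilot sample. Together with (4) and Jensen's inequality, this proves the first claim.

Next, $\mathbb E\|u^*\|_1=\mathbb E\sum_xQ(x)\tilde w(x)\le C$ by Lemma 4. Finally, (3) and (5) give
$$\mathbb E\|u^*\|_2^2\le\frac{Ce^{kL}}m\sum_xQ(x)\,\mathbb E\Big[\rho(x)^{2k}\sum_{T\subseteq\Gamma(x)}\prod_{S\in T}\frac1{nq_S(x)}\Big].$$
Each product is at most $m_*$ by Lemma 2, so the right side is at most $Ce^{kL}\kappa^2$. □

Write $M_c=M_c(1)$. The following quantity measures how far $u^*$ is from matching the private marginals:
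$$\Delta=2L\sum_c|M_c-\hat p_c|+e^{2kL+1}\sum_c(M_c-\hat p_c)_+.$$

**Lemma 6** *We have $\mathbb E\Delta\le C(Le^{-L}+e^{3kL}\kappa)$. For every fixed $b$,*
$$\mathbb E\Big|\sum_ju_j^*b(y_j)-\mathbb E_P[b]\Big|\le C(e^{-L}+e^{kL}\kappa).$$

*Proof* Observe that
$$\bar M_c(1)-\hat p_c=\frac{\hat p_c}{p_c}\sum_{x\in c}Q(x)\big(\tilde w(x)-w(x)\big).$$
Given the pilot sample, $\hat p_c/p_c$ has mean 1. Each $x$ lies in at most $k$ cells. So Lemmas 4 and 5 give
$$\mathbb E\sum_c|M_c-\hat p_c|\le C(e^{-L}+e^{kL}\kappa),\qquad\mathbb E\sum_c(M_c-\hat p_c)_+\le C(e^{-(2k+1)L}+e^{kL}\kappa).$$
The first claim follows.

For the second, consider the cells whose group contains attribute 1. They partition $X$, and they all use batch 1. The sum of $M_c(b)$ over these cells is $\sum_ju_j^*b(y_j)$. Replacing $M_c(b)$ by $\bar M_c(b)$, and then $\tilde w$ by $w$, costs at most $C(e^{kL}\kappa+e^{-L})$ in expectation. What remains is $\sum_c\hat p_c\,\mathbb E_P[b\mid c]$. Given the pilot sample, this is an average of $n$ independent variables in $[-1,1]$ with mean $\mathbb E_P[b]$. Its expected error is at most $n^{-1/2}\le\kappa$. □

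**Lemma 7** *The function $G$ is convex. If $\|\theta\|_\infty\le2\tau$, then every subgradient $g$ of $G$ at $\theta$ satisfies*
$$\|g-u^*\|_1\le\zeta:=\Delta/\tau+9\tau\|u^*\|_1.$$

*Proof* The inner maximum in Step 3 is jointly convex in $(\theta,f)$, so $G$ is convex. Let $G_0(\theta)=\sum_ju_j^*(1+\theta_j)-\sum_c\hat p_cf_c^*$. We claim that for $\|\theta\|_\infty\le1$,
$$G_0(\theta)-\Delta\le G(\theta)\le G_0(\theta)+\|u^*\|_1\|\theta\|_\infty^2. \tag{6}$$
Note that $u_j^*=K_j\exp(\sum_{c\ni y_j}f_c^*)$. The upper bound follows by taking $f=f^*$, and using $z_j\le K_j$ and $e^s\le1+s+s^2$ for $|s|\le1$.

For the lower bound, start from $z=K$. Visit the cells in turn, lowering entries just enough to meet each cap. Since $\sum_{j:y_j\in c}K_j\le e^{kL}M_c$, the total mass removed is at most $e^{kL}\sum_c(M_c-\hat p_c)_+$. So for every $f$, the inner maximum is at least the objective at $z=K$ minus $e^{2kL+1}\sum_c(M_c-\hat p_c)_+$. By $e^s\ge1+s$, the objective at $z=K$ is at least
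$$\sum_ju_j^*\Big(1+\theta_j+\sum_{c\ni y_j}(f_c-f_c^*)\Big)-\sum_c\hat p_cf_c=G_0(\theta)+\sum_c(M_c-\hat p_c)(f_c-f_c^*).$$
Since $|f_c-f_c^*|\le2L$, (6) follows.

Now let $s$ be the vector of signs of $g-u^*$. Then $\|\theta+\tau s\|_\infty\le3\tau\le1$, so
$$\tau\langle g,s\rangle\le G(\theta+\tau s)-G(\theta)\le\tau\langle u^*,s\rangle+9\tau^2\|u^*\|_1+\Delta.$$
Rearranging gives the lemma. □

**Lemma 8** *Fix $D$, $E$, and a vector $b\in[-1,1]^m$. With the expectation over $\xi$ only,*
$$\mathbb E|\langle b,u-u^*\rangle|\le3\Big(\frac{\sqrt m}{\eta\tau}+\zeta+\|u^*\|_2\Big).$$

*Proof* Put $A=\eta\tau$. Let $p$ be the density of $\xi$, and let $g=\nabla G(-\tau\xi)$, which exists almost everywhere. Differentiating in $\xi_j$,
$$\partial_j\log p=A(g_j-u_j),\qquad\partial_ju_j=2/A+Au_j^2/2.$$
The function $G$ is Lipschitz on bounded sets, so the factors $\cos^2\xi_j$ make every $u_j$ square integrable. If $\phi$ is an affine function of $u$, then $\phi p$ is Lipschitz in $\xi_j$ and vanishes at $\xi_j=\pm\pi/2$. Integration by parts gives
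$$\mathbb E[\phi\,(u_j-g_j)]=\mathbb E[\partial_j\phi]/A. \tag{7}$$
Taking $\phi=u_j$ gives $\frac12\mathbb Eu_j^2=2/A^2+\mathbb E[u_jg_j]$. Since $u_jg_j\le u_j^2/4+g_j^2$, it follows that $\mathbb Eu_j^2\le8/A^2+4\mathbb Eg_j^2$.

Next take $\phi=\langle b,u-u^*\rangle$. Multiply (7) by $b_j$ and sum over $j$:
$$\mathbb E\phi^2-\mathbb E[\phi\,\langle b,g-u^*\rangle]=\sum_jb_j^2\Big(\frac2{A^2}+\frac{\mathbb Eu_j^2}2\Big)\le\frac{6m}{A^2}+2\,\mathbb E\|g\|_2^2.$$
By Lemma 7, $|\langle b,g-u^*\rangle|\le\zeta$ and $\|g\|_2\le\zeta+\|u^*\|_2$. Solving the resulting quadratic inequality gives
$$(\mathbb E\phi^2)^{1/2}\le\zeta+\sqrt{6m}/A+\sqrt2\,(\zeta+\|u^*\|_2),$$
which implies the claim. □

*Proof of Theorem 2* By Lemmas 5–8, the expected error for a fixed query is at most
$$C\Big(\frac{e^{2kL}\sqrt m}{\tau\epsilon n}+\frac{Le^{-L}+e^{3kL}\kappa}\tau+\tau\Big).$$
Put $h=\tau^{18k+4}$. The choices of $n$ and $m$, with $m_*=(\epsilon n_*)^2$, give $\kappa\le\sqrt{2h}$ and $\sqrt m/(\epsilon n)\le\sqrt{2h}$. Since $e^L=\tau^{-3}$, every term is at most $C\tau$. For the last assertion, take $\tau=\min\{1/3,\alpha/C\}$ and discard surplus records. □

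## Appendix C: Proofs of the lower bounds

In this appendix $n=N_D$ and $\gamma=\min\{1/2,1-e^{-B}\}$. The mechanism is $\alpha$-accurate with $\alpha\le\gamma^k/10$.

All the proofs use one family of distributions. Choose a nonempty $U\subseteq[k]$, a number $R$ of *regions*, and positive integers $s_t$ with $2Rs_t\le d_t$ for $t\in U$. Identify $2Rs_t$ values of attribute $t$ with the triples in $[R]\times[s_t]\times\{\pm1\}$.

To draw from $Q$, choose a uniform region $i$. Then, independently for each $t\in U$, choose a uniform *position* $v_t\in[s_t]$ and a uniform sign $a_t$, and set $x_t=(i,v_t,a_t)$. The other attributes are constant. For an array of signs $\sigma$, put
$$P_\sigma(x)=Q(x)\prod_{t\in U}\big(1+\gamma a_t\sigma_{i,t,v_t}\big).$$
This distribution satisfies (1), and its regions and positions have the same law as under $Q$. We choose $\sigma$ uniformly at random. The dataset $E$ is independent of $(\sigma,D)$, so we regard it as part of the mechanism's output, which we call $Y$.

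The next lemma concerns a single region, so the index $i$ is dropped. For a function $\Phi$ of the sign vectors $(\sigma_t)_{t\in U}$, define
$$\Phi^{\rm odd}(\sigma)=\mathbb E_\omega\Big[\Phi\big((\omega_t\sigma_t)_{t\in U}\big)\prod_{t\in U}\omega_t\Big],$$
where the $\omega_t$ are independent uniform signs.

**Lemma 9** *Suppose that all $s_t$ are even. Let $\phi$ be a function of $\ell$ records with $|\phi|\le1$. Let $\Phi(\sigma)$ be its expectation on $\ell$ independent draws from $P_\sigma$ conditioned on the region. Then*
$$\mathbb E_\sigma\Phi^{\rm odd}(\sigma)^2\le2^{k\ell}\Big/\prod_{t\in U}s_t.$$

*Proof* First consider one attribute with $s$ positions. The map $T:\phi\mapsto\Phi$ acts between $L^2$ spaces of uniform measures, with kernel $\prod_{j\le\ell}(1+\gamma a^{(j)}\sigma_{v^{(j)}})$. Hence $TT^*$ has kernel
$$\big(1+\gamma^2\langle\sigma,\sigma'\rangle/s\big)^\ell=\sum_{A\subseteq[s]}\lambda_A\prod_{v\in A}\sigma_v\sigma'_v.$$
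The $\lambda_A$ are the eigenvalues of $TT^*$. They are nonnegative, depend only on $|A|$, and sum to $(1+\gamma^2)^\ell\le2^\ell$. If $|A|$ is odd then $0<|A|<s$, so at least $s$ sets have that size, and $\lambda_A\le2^\ell/s$. Thus $T$ followed by projection onto odd functions has squared norm at most $2^\ell/s$.

For several attributes, $\phi\mapsto\Phi^{\rm odd}$ is the tensor product of these operators, and their norms multiply. □

For Theorem 3 we extend the mechanism to multisets of any size. Pad the input with a fixed dummy record if it has fewer than $n$ records, and run the mechanism on a uniformly random ordered sample of $n$ of the records. The samples for two inputs that differ by adding a record can be coupled to differ in at most one place. So the extended mechanism is $(\epsilon,\delta)$-private under addition and deletion.

Give it a Poisson number of records with mean $8n$. Fewer than $n$ arrive with probability at most $(8e^{-7})^n<0.01$, so the law of $Y$ given $\sigma$ changes by less than $0.01$ in total variation. The datasets $D_i$ of the regions are now independent, with Poisson sizes of mean $\lambda=8n/R$.

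Write $\sigma_{i,t,v}=\omega_{i,t}\bar\sigma_{i,t,v}$, where all entries of $\omega$ and $\bar\sigma$ are independent uniform signs. Let $\chi_i=\prod_{t\in U}\omega_{i,t}$. Below, $I$ is mutual information in nats.

**Lemma 10** *Suppose either that $\lambda=1$ and all $s_t$ are even, or that $\lambda\epsilon\le1$ and all $s_t=1$. Then, for the extended mechanism,*
$$I(\chi;Y\mid\bar\sigma)\le Cn\delta+CR\lambda^2\epsilon^2\Big/\prod_{t\in U}s_t.$$

*Proof* Let $D_{-i}$ be the data outside region $i$. The chain rule and the independence of the regions give
$$I(\chi;Y\mid\bar\sigma)\le\sum_iI(\chi_i;Y\mid\bar\sigma,\chi_{<i},D_{-i})=\sum_iI(\chi_i;Y\mid\bar\sigma_i,D_{-i}).$$
Fix $i$ and $D_{-i}$. With respect to a common dominating measure, let $\nu_F$ be the density of $Y$ when $D_i=F$, and let $\nu=\nu_\emptyset$. If $F$ has $\ell$ records, then applying privacy $\ell$ times compares $\nu_F$ and $\nu$ in both directions, with parameters $(\epsilon\ell,\ell e^{\epsilon\ell}\delta)$. So clipping $\nu_F$ to $[e^{-\epsilon\ell}\nu,e^{\epsilon\ell}\nu]$ changes it by at most $2\ell e^{\epsilon\ell}\delta$ in $L^1$. Write the clipped function as $(1+\phi_F)\nu$, where $|\phi_F|\le e^{\epsilon\ell}-1$.

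Let $\mu_\pm$ be the density of $Y$ given $\bar\sigma_i$ and $\chi_i=\pm1$. It is a mixture of the $\nu_F$. Let $\mu'_\pm$ be the same mixture of the clipped functions. Since $\ell$ is Poisson with $\lambda\epsilon\le1$,
$$\|\mu_\pm-\mu'_\pm\|_1\le C\lambda\delta,\qquad\mu'_\pm\ge\nu\,\mathbb Ee^{-\epsilon\ell}\ge\nu/e.$$
Bound relative entropy by $\chi^2$-divergence, and then use the triangle inequality for Hellinger distance. The information for a given $\bar\sigma_i$ is at most
$$\int\frac{(\mu_+-\mu_-)^2}{2(\mu_++\mu_-)}\le\int\big(\sqrt{\mu_+}-\sqrt{\mu_-}\big)^2\le C\lambda\delta+C\int\frac{(\mu'_+-\mu'_-)^2}\nu.$$
At each output value $y$ we have $\mu'_+-\mu'_-=2\nu\,\Phi_y^{\rm odd}(\bar\sigma_i)$, where $\Phi_y(\sigma_i)=\mathbb E[\phi_{D_i}(y)\mid\sigma_i]$.

In the first case, apply Lemma 9 for each $\ell$ and use Minkowski's inequality. Since $e^{\epsilon\ell}-1\le\epsilon e^\ell$,
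$$\big(\mathbb E_{\bar\sigma_i}\Phi_y^{\rm odd}(\bar\sigma_i)^2\big)^{1/2}\le\mathbb E\big[(e^{\epsilon\ell}-1)2^{k\ell/2}\big]\prod_ts_t^{-1/2}\le C\epsilon\prod_ts_t^{-1/2}.$$
In the second case, $|\Phi_y^{\rm odd}|\le\mathbb E(e^{\epsilon\ell}-1)\le C\lambda\epsilon$. In either case, integrating against $\nu$ and summing over the $R$ regions proves the lemma. □

*Proof of Theorem 3* Consider the query
$$b_{\bar\sigma,\chi}(x)=\chi_i\prod_{t\in U}a_t\bar\sigma_{i,t,v_t}=\prod_{t\in U}a_t\sigma_{i,t,v_t},$$
set to zero outside the support of $Q$. Its expectation under $P_\sigma$ is $\gamma^{|U|}$, while that of $b_{\bar\sigma,-\chi}$ is $-\gamma^{|U|}$. Given $(\bar\sigma,\omega)$, both queries are fixed. By Markov's inequality, each answer has the correct sign with probability at least $0.9$, and at least $0.89$ for the extended mechanism.

So the laws of $(\bar\sigma,\chi,Y)$ and $(\bar\sigma,-\chi,Y)$ are at total variation distance at least $0.78$. They are equally far from the law in which $\chi$ is replaced by fresh uniform signs, so each is at least $0.39$ from that law. Pinsker's inequality gives $I(\chi;Y\mid\bar\sigma)\ge0.3$.

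Let $U$ attain the maximum in (2). We may assume that $n\le n_*/32$.

If $|U|\ge2$, then comparing $U$ with $U\setminus\{t\}$ in (2) shows that $d_t\ge n_*$ for all $t\in U$. Take $R=8n$, so that $\lambda=1$. Let $s_t$ be the largest even integer at most $d_t/(16n)$. Since $d_t/(16n)\ge2$, we have $s_t\ge d_t/(32n)$.

If $U=\{t\}$, take $R=\lfloor d_t/2\rfloor\ge d_t/3$ and $s_t=1$. Here $n_*=\sqrt{d_t}/\epsilon$, so $\lambda\epsilon\le24n\epsilon/d_t\le1$.

In both cases Lemma 10 gives
$$0.3\le Cn\delta+C(n/n_*)^{|U|+1}.$$
If $n\delta\le c_0$ and $c_0$ is small enough, this forces $n\ge c_0n_*$. □

For Theorem 4 we return to exactly $n$ records. Take $R=1$ and $s_t=\lfloor d_t/2\rfloor$. For a tuple of positions $v=(v_t)_{t\in U}$, write $\sigma_v=\prod_{t\in U}\sigma_{t,v_t}$.

**Lemma 11** *Let the mechanism be $\epsilon$-differentially private. Suppose either that $d_t\ge n$ for all $t\in U$, or that $U=\{t\}$ and $d_t\ge\epsilon n$. Then for every $v$, almost surely,*
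$$|\mathbb E[\sigma_v\mid Y]|\le\vartheta:=C\epsilon\prod_{t\in U}\frac n{d_t}.$$

*Proof* Condition on all signs except the $\sigma_{t,v_t}$. Say that a record *touches* $t$ if its position in attribute $t$ is $v_t$. The numbers $\ell_t$ of records that touch $t$ are independent binomials with means $\lambda_t=n/s_t\le3n/d_t$. The pattern of touches is independent of $\sigma$. Put $\ell=\sum_t\ell_t$.

Let $\nu$ be the law of $Y$ on $n$ independent records conditioned to touch nothing. If no such record exists, use any fixed dataset instead. The law $\nu$ does not depend on the $\sigma_{t,v_t}$. Given the pattern and $\sigma$, at most $\ell$ replacements turn $D$ into such a dataset. So the conditional probability of $Y\in A$ is within a factor $e^{\epsilon\ell}$ of $\nu(A)$. If $\ell_t=0$, this probability does not depend on $\sigma_{t,v_t}$. Hence
$$|\mathbb E[\sigma_v\mathbf 1\{Y\in A\}]|\le\nu(A)\,\mathbb E\big[(e^{\epsilon\ell}-1)\mathbf 1\{\text{all }\ell_t\ge1\}\big],$$
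while $\Pr(Y\in A)\ge\nu(A)\,\mathbb Ee^{-\epsilon\ell}\ge e^{-3k}\nu(A)$.

In the first case $\lambda_t\le3$, and the expectation on the right of the display is at most
$$\epsilon\prod_t\mathbb E\big[e^{\ell_t}\mathbf 1\{\ell_t\ge1\}\big]\le C\epsilon\prod_t\lambda_t.$$
In the second case $\epsilon\lambda_t\le3$, and it is at most $e^{2\epsilon\lambda_t}-1\le C\epsilon\lambda_t$. Averaging over the other signs gives $|\mathbb E[\sigma_v\mathbf 1\{Y\in A\}]|\le\vartheta\Pr(Y\in A)$ for all $A$. □

*Proof of Theorem 4* Let $\bar u_v$ be the sum, over public records with position tuple $v$, of the record's weight times its product $\prod_ta_t$. For any signs $\psi_v$, the query $\psi_v\prod_ta_t$ has answer $\sum_v\psi_v\bar u_v$. Its true value is $\sum_v\psi_vg_v$, where $g_v=\gamma^{|U|}\sigma_v/\prod_ts_t$. Take $\psi_v=\sigma_v$ and condition on $Y$. Whenever Lemma 11 applies,
$$0.9\,\gamma^k\le\mathbb E\sum_v\sigma_v\bar u_v\le\vartheta\,\mathbb E\|\bar u\|_1. \tag{8}$$

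For (a), let $U=\{t\}$ with $d_t$ largest. If $\epsilon n>d_t$ there is nothing to prove. Otherwise (8) holds. Nonnegativity and the query $b=1$ give $\mathbb E\|\bar u\|_1\le\mathbb E\sum_ju_j\le1+\alpha$. So $\vartheta\ge1/C$, which is the claim.

For (b), let the $\psi_v$ be fresh uniform signs. Khintchine's inequality states that $\|h\|_2\le\sqrt3\,\mathbb E_\psi|\langle\psi,h\rangle|$ for every vector $h$. With accuracy, it gives $\mathbb E\|\bar u-g\|_2\le\sqrt3\,\alpha$. The vector $\bar u$ has at most $N_E$ nonzero entries, and $\|g\|_1\le1$. Accuracy for $b=1$ forces $N_E\ge1$. Therefore
$$\mathbb E\|\bar u\|_1\le1+\sqrt{3N_E}\,\alpha\le2\sqrt{N_E}.$$
By (8), $N_E\ge1/(C\vartheta^2)$, which is the claim. □

## References

Abowd, J., Ashmead, R., Cumings-Menon, R., Garfinkel, S., Kifer, D., Leclerc, P., Sexton, W., Simpson, A., Task, C., & Zhuravlev, P. (2021). An uncertainty principle is a price of privacy-preserving microdata. In *NeurIPS*. arXiv:2110.13239.

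Bassily, R., Cheu, A., Moran, S., Nikolov, A., Ullman, J., & Wu, Z. S. (2020). Private query release assisted by public data. In *ICML*. arXiv:2004.10941.

Bassily, R., Smith, A., & Thakurta, A. (2014). Private empirical risk minimization: efficient algorithms and tight error bounds. In *FOCS*. arXiv:1405.7085.

Boedihardjo, M., Strohmer, T., & Vershynin, R. (2021). Private sampling: a noiseless approach for generating differentially private synthetic data. arXiv:2109.14839.

Chen, S., & Zhou, S. (2013). Recursive mechanism: towards node differential privacy and unrestricted joins. In *SIGMOD*.

Deming, W. E., & Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Annals of Mathematical Statistics*, *11*, 427–444.

Dwork, C., McSherry, F., Nissim, K., & Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *TCC*.

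Elkan, C. (2010). Preserving privacy in data mining via importance weighting. In *ECML/PKDD workshop on privacy and security issues in data mining and machine learning*.

Ghalebikesabi, S., Wilde, H., Jewson, J., Doucet, A., Vollmer, S., & Holmes, C. (2022). Mitigating statistical bias within differentially private synthetic data. In *UAI*. arXiv:2108.10934.

Ghazi, B., Hu, X., Kumar, R., & Manurangsi, P. (2023). On differentially private sampling from Gaussian and product distributions. arXiv:2306.12549.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

Ji, Z., & Elkan, C. (2013). Differential privacy based on importance weighting. *Machine Learning*. doi:10.1007/s10994-013-5396-x.

Kasiviswanathan, S. P., Nissim, K., Raskhodnikova, S., & Smith, A. (2013). Analyzing graphs with node differential privacy. In *TCC*.

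Katz, J., & Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. In *STOC*.

Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. In *NeurIPS*.

Liu, T., Vietri, G., Steinke, T., Ullman, J., & Wu, Z. S. (2021). Leveraging public data for practical private query release. In *ICML*. arXiv:2102.08598.

McSherry, F., & Talwar, K. (2007). Mechanism design via differential privacy. In *FOCS*.

Raskhodnikova, S., Sivakumar, S., Smith, A., & Swanberg, M. (2021). Differentially private sampling from distributions. In *NeurIPS*. arXiv:2211.08193.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, *9*, 1135–1151.

Verbin, E., & Yu, W. (2011). The streaming complexity of cycle counting, sorting by reversals, and other problems. In *SODA*.
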